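# Error Control for Split-and-Conquer Lasso Voting without Exchangeability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

How many noise variables survive a vote among Lasso fits on disjoint subsets of a dataset? The binomial bound of Chen and Xie and the stability selection bound of Meinshausen and Bühlmann both assume that noise variables are selected exchangeably, which typically fails for correlated covariates. We remove this assumption for the least squares Lasso with Gaussian covariates, without modelling how the response depends on the $s$ relevant variables.

Suppose the $p$ covariates have unit variances and covariance eigenvalues bounded above and below. Each subset has $m$ observations, and its Lasso path is stopped when more than $q\ge s$ variables are active, where $(\log p)^2\ll q\ll\min(m,p)/(\log p)^3$. If the noise variables are independent of the relevant ones, each appears on the stopped path with probability at most $(1+o(1))q/p$. Both bounds then hold asymptotically with their original constants, for every tuning rule on that path, including cross-validation. If the two groups are correlated, $s(\log p)^2\ll q$, and tuning is over a geometric grid of $L$ values, the bounds hold up to an additive $O(Ls)$ per subset. A term of order $s$ is unavoidable.

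Without the upper bound on the eigenvalues, the binomial bound is false. For noise variables independent of the rest of the data, a fixed penalty and $q$ a power of $p$, the worst selection probability is $(q/p)^{\omega+o(1)}$, where $\omega$ is the lower eigenvalue bound. For such variables we also give a bound, calibrated by a fixed penalty, that holds for every correlation matrix.

*Keywords:* Gaussian isoperimetry, Lasso, Majority voting, Spurious correlation, Stability selection

## 1 Introduction

Consider $n$ independent and identically distributed observations of a response and $p$ covariates. A set $\mathcal A$ of $s$ covariates is relevant. Its complement $\mathcal B$ consists of noise variables, which are independent of the response given the relevant ones.

The split-and-conquer approach of Chen and Xie (2012) divides the data into $K$ subsets, runs a penalized regression on each, and keeps the variables selected more than $w$ times. Let $V$ be the number of noise variables kept, and let $q$ be the expected size of a fitted model. Their Theorem 3 gives

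$$E(V)\le|\mathcal B|\{1-F(w\mid K,q/p)\},\tag{1}$$

where $F(\cdot\mid K,\pi)$ is the binomial distribution function. Stability selection (Meinshausen and Bühlmann, 2010) keeps the variables selected in at least a fraction $\tau>1/2$ of the half-samples, and satisfies

$$E(V)\le\frac{q^2}{(2\tau-1)p}.\tag{2}$$

These bounds support the claim that splitting protects against spurious correlations in the sense of Fan, Guo and Hao (2012). Both assume that the selection indicators of the noise variables are exchangeable. For the Lasso this holds in highly symmetric designs, such as those with independent covariates. In general, nothing in either proof prevents a few noise variables from being selected in every subset. Our goal is to determine when (1) and (2) are true for correlated designs.

The main idea can be seen in a simple case. Let $X$ be any fixed matrix with columns $x_j$, and let $y\sim N(0,\sigma^2I)$. The residual $e(y)$ of the Lasso with penalty $\lambda$ is the projection of $y$ on the symmetric convex set $\{\theta:\|X'\theta\|_\infty\le\lambda\}$. It is therefore odd and 1-Lipschitz in $y$. Variable $j$ can have a positive coefficient only on $\mathcal C=\{y:x_j'e(y)=\lambda\}$, and a negative one only on $-\mathcal C$. These two sets are at distance at least $2\lambda/\|x_j\|$. With $\bar\Phi=1-\Phi$, the Gaussian isoperimetric inequality gives

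$$P(j\text{ is selected})\le2\bar\Phi\big(\lambda/(\sigma\|x_j\|)\big).\tag{3}$$

Equality holds for orthogonal columns. Thus, under pure noise and at a fixed penalty, correlation never makes a variable easier to select.

Three things separate (3) from (1) and (2). The response contains a signal, the penalty is chosen from the data, and the bounds involve the model size instead of the penalty. We handle the first by applying isoperimetry to the noise columns of the design. We handle the second by an induction along the Lasso path. For the third, we show that (3) is nearly an equality on average when the covariance eigenvalues are bounded.

For Gaussian designs with bounded eigenvalues, and in the range of $q$ given in the abstract, the outcome is that (1) and (2) hold asymptotically when the noise variables are independent of the relevant ones (Theorem 2). If the two groups are correlated and $s(\log p)^2\ll q$, the cost is $O(s)$ further false selections per subset and per penalty on a geometric grid (Theorem 3). A common factor among the noise variables can make (1) fail by a power of $p$ (Theorem 4). In that case a vote calibrated by the penalty still controls the error (Theorem 1).

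Several earlier results are close to ours. Shah and Samworth (2013) avoid exchangeability by bounding the number of retained variables that have low selection probability. This leaves open whether the noise variables are of that kind, which is the question we answer. Breheny (2019) derives the tail in (3) for asymptotically uncorrelated noise variables and finds it conservative under correlation. Inequality (3) and Theorem 1 prove such a bound for arbitrary correlation. Bellec and Tsybakov (2017) combine the Lipschitz property of penalized least squares with Gaussian concentration to study prediction error.

Support recovery theory (Zhao and Yu, 2006; Wainwright, 2009) concerns penalties large enough to exclude every noise variable, whereas voting is used with smaller penalties. Exact asymptotics (Su, Bogdan and Candès, 2017; Celentano, Montanari and Wei, 2023) cover smaller penalties, but do not give each variable's selection probability to a precision of $o(q/p)$. Faletto and Bien (2022) study a different effect of correlation, the splitting of votes among proxies of a relevant variable.

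Section 2 defines the procedures and Section 3 states the results. Section 4 discusses their scope. The conditions and proofs are in the Appendix.

## 2 Split-and-conquer voting for the Lasso

Let $(y,X)$ be the data in one subset, where $X$ is $m\times p$. The Lasso estimator (Tibshirani, 1996) is

$$b(\lambda)\in\operatorname*{argmin}_b\left\{\tfrac12\|y-Xb\|^2+\lambda\|b\|_1\right\}.$$

Write $S(\lambda)$ for its support and $e(\lambda)=y-Xb(\lambda)$ for its residual.

Fix an integer $q\ge1$. We follow the path as $\lambda$ decreases, and stop when the model first has more than $q$ variables or the penalty becomes negligible:

$$\lambda_q=\max\big[\sup\{\lambda:|S(\lambda)|>q\},\ p^{-10}\|y\|\big],\qquad U_q=\bigcup_{\lambda\ge\lambda_q}S(\lambda).$$

For a finite set $\Lambda$, let $U_{q,\Lambda}$ be the same union restricted to $\lambda\in\Lambda$.

The $k$th subset reports a set $\hat{\mathcal A}_k$. We call it a *path rule* if it is contained in that subset's $U_q$, and a *grid rule* if it is contained in that subset's $U_{q,\Lambda}$. Path rules include taking the first $q$ variables to enter the stopped path, and choosing $\lambda\ge\lambda_q$ by cross-validation. The choice may even use the other subsets.

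For an integer $0\le w<K$, the combined model and its number of false selections are

$$\hat{\mathcal A}^{(c)}=\Big\{j:\sum_{k=1}^K\mathbf 1(j\in\hat{\mathcal A}_k)>w\Big\},\qquad V=|\mathcal B\cap\hat{\mathcal A}^{(c)}|.$$

For stability selection, take $m=\lfloor n/2\rfloor$. Let $V_\tau$ be the number of noise variables reported by at least a fraction $\tau\in(1/2,1]$ of all subsamples of size $m$.

## 3 Theoretical results

Conditions 1–4 are listed in Appendix A. None of them specifies how the response depends on the relevant variables. The response may be binary, a count or heavy-tailed.

### 3.1 Error control under arbitrary correlation

We first consider Gaussian noise variables that are independent of the response and of the relevant variables. Their correlation matrix is arbitrary and may be singular. The relevant variables may be non-Gaussian and more numerous than the observations.

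**Theorem 1** *Suppose Condition 1 holds. There are absolute constants $c,C>0$ with the following property. If $\epsilon_0=\sqrt{q\log p/m}\le c$, then for all fixed $\lambda,u>0$ and every $j\in\mathcal B$,*

$$P\big\{j\in S(\lambda),\ |S(\lambda)|\le q,\ \lambda\ge u\|e(\lambda)\|\big\}\le\pi_1:=\min\big\{1,\ 2\bar\Phi((1-C\epsilon_0)u)+p^{-5q}\big\}.$$

*Hence, if each subset reports $S(\lambda)$ when $|S(\lambda)|\le q$ and $\lambda\ge u\|e(\lambda)\|$, and otherwise abstains, then*

$$E(V)\le|\mathcal B|\{1-F(w\mid K,\pi_1)\}.$$

Both checks can be read from the fitted model. No estimate of the covariance matrix or of the error variance is needed.

### 3.2 The binomial bound without exchangeability

The next result is the main one. It assumes a Gaussian design with bounded eigenvalues, $s\le q$, and $(\log p)^2\ll q\ll\min(m,p)/(\log p)^3$.

**Theorem 2** *Suppose Conditions 2–3 hold and the noise variables are uncorrelated with the relevant ones. Then*

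$$\max_{j\in\mathcal B}P(j\in U_q)\le(1+o(1))\frac qp.$$

*Consequently, for every path rule and all $K$, $w$ and $\tau$,*

*(i) $E(V)\le|\mathcal B|\{1-F(w\mid K,(1+o(1))q/p)\}$;*

*(ii) $E(V_\tau)\le(1+o(1))\,q^2/\{(2\tau-1)p\}$.*

The constant is the same as for exchangeable designs, and the condition number affects only the $o(1)$ term.

Suppose $q=p^{a+o(1)}$ with $0<a<1$, and $K$ is fixed. Part (i) shows that, with probability tending to one, no noise variable is kept when $(w+1)(1-a)>1$. A bounded number of subsets thus removes all false selections, however the stopped Lasso paths are tuned.

### 3.3 Noise variables correlated with relevant variables

We now allow any Gaussian design with bounded eigenvalues. In return, we require $s(\log p)^2=o(q)$ and tuning over a geometrically spaced grid $\Lambda$ of $L$ values.

**Theorem 3** *Suppose Conditions 2–4 hold. Then $U_{q,\Lambda}\cap\mathcal B$ is the union of two random sets $U'$ and $U''$ with*

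$$\max_jP(j\in U')\le(1+o(1))\frac qp,\qquad E|U''|\le CLs,$$

*where $C$ depends only on the eigenvalue bound. Consequently, for every grid rule and every integer $0\le w_0\le w$,*

*(i) $E(V)\le|\mathcal B|\{1-F(w-w_0\mid K,(1+o(1))q/p)\}+CKLs/(w_0+1)$;*

*(ii) $E(V_\tau)\le\{(1+o(1))q^2/p+2CLs\}/(2\tau-1)$.*

A term of order $s$ is necessary, as an example in the style of Zhao and Yu (2006) shows. Fix an even $s$. Take $s/2$ independent triples

$$\big(Z_1,\ Z_2,\ (2Z_1+2Z_2+Z_3)/3\big),$$

where the $Z_i$ are independent standard normal variables. Let the other covariates be independent. Let the response be the sum of the first two members of all triples.

Each third member has covariance $4/3$ with the response. At $\lambda=7m/6$, the Lasso restricted to the third members has coefficients tending to $1/6$. The scores $x_j'e/m$ then tend to $8/9$ for the relevant variables and uniformly to zero for the independent ones. So every subset selects exactly these $s/2$ noise variables with probability tending to one.

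### 3.4 Designs with large eigenvalues

Suppose the eigenvalues are only bounded below. The following theorem determines the worst selection probability of an independent noise variable at a fixed penalty.

**Theorem 4** *Fix $a,\omega\in(0,1)$ and let $p\to\infty$.*

*(i) Suppose Condition 1 holds, the smallest eigenvalue of $\Gamma$ is at least $\omega$, $|\mathcal B|\ge p/2$, $q=p^{a+o(1)}$ and $q\log p=o(m)$. Then, for nonrandom $\lambda$,*

$$\max_{j\in\mathcal B}P\{j\in S(\lambda),\ |S(\lambda)|\le q\}\le(q/p)^{\omega-o(1)}.$$

*(ii) There are examples satisfying these assumptions, with unit variances and $E|S(\lambda)|\le q+1$, in which the left side is $(q/p)^{\omega+o(1)}$. In these examples, the vote on $S(\lambda)$ with $K=2$ and $w=1$ has*

$$E(V)\ge p^{\,a-\omega(1-a)-o(1)},$$

*while the right side of (1) is at most $p^{2a-1+o(1)}$.*

For $a=0.4$ and $\omega=1/2$, bound (1) tends to zero while $E(V)\ge p^{0.1-o(1)}$. The example has pure noise and no correlation above $1/2$. The Lasso absorbs a factor shared by most variables, and its selections then concentrate on the variables that do not load on that factor. Theorem 1 still applies to this design.

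## 4 Discussions

For Gaussian covariates, our results separate two sources of false selections. With bounded eigenvalues, selections caused by chance are spread evenly enough that voting removes them at the binomial rate. Selections caused by correlation with the relevant variables can repeat across subsets, but under Condition 4 they number only $O(s)$ per penalty value. When the covariates have strong common factors, the model size is an unsafe basis for calibration. Theorem 1 shows that $\lambda/\|e(\lambda)\|$ can be used instead for independent noise variables.

The results have limits. They concern the least squares Lasso with Gaussian noise variables, scaled by their population variances. They do not cover other likelihoods or the SCAD and MCP penalties. Our $q$ is a cap on the model size, whereas (1) and (2) use its expectation. Theorems 2–4 are asymptotic, and none of the theorems addresses power. We do not know whether the factor $L$ in Theorem 3 can be removed.

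## 5 Appendix

### 5.1 Appendix A

Throughout, $p\ge2$.

**Condition 1** $X_{\mathcal B}$ is independent of $(y,X_{\mathcal A})$. Its rows are independent $N(0,\Gamma)$ vectors, with $\Gamma_{jj}\le1$ for all $j$.

**Condition 2** The rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma_{jj}=1$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge2$. Given $X_{\mathcal A}$, the response $y$ is independent of $X_{\mathcal B}$.

**Condition 3** As $p\to\infty$, we have $s\le q$, $(\log p)^2=o(q)$ and $q(\log p)^3=o(\min(m,p))$.

**Condition 4** We have $s(\log p)^2=o(q)$. The set $\Lambda$ is nonrandom and has $L\le p$ positive elements. The ratio of consecutive elements is at least a fixed constant $c_1>1$.

### 5.2 Appendix B

We use four known facts.

**(F1)** Under a standard Gaussian law, if two measurable sets $\mathcal C,\mathcal C'$ are at distance at least $r$, then

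$$P(\mathcal C)\le\bar\Phi\big(r+\Phi^{-1}(P(\mathcal C'))\big)$$

(Borell, 1975). In particular, $P(\mathcal C)\le\bar\Phi(r/2)$ when $\mathcal C'=-\mathcal C$. It also follows that a nonnegative 1-Lipschitz function $N$ satisfies $|N-(EN^2)^{1/2}|\le C\sqrt{\log p}$ with probability at least $1-p^{-4}$.

**(F2)** With probability at least $1-2e^{-x^2/2}$, a $k\times l$ standard Gaussian matrix has all singular values at most $\sqrt k+\sqrt l+x$ and, if $k\ge l$, at least $\sqrt k-\sqrt l-x$ (Davidson and Szarek, 2001).

**(F3)** A vector $b$ is a Lasso solution if and only if $X'e=\lambda z$ for a subgradient $z$ of $\|\cdot\|_1$ at $b$. The residual is the projection of $y$ on $\{\theta:\|X'\theta\|_\infty\le\lambda\}$. If $X$ has a density, then almost surely the solution is unique for all $y$ and $\lambda$ (Tibshirani, 2013). If $X$ is fixed with full column rank and $y\sim N(0,I)$, then $E(y'Xb)=E|S(\lambda)|$ (Zou, Hastie and Tibshirani, 2007).

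**(F4)** If $f$ has coefficients $f_k$ in the orthonormal Hermite basis, $Z\sim N(0,1)$ and $0<\varrho<1$, then

$$\sum_k\varrho^kf_k^2\le\big(E|f(Z)|^{1+\varrho}\big)^{2/(1+\varrho)}$$

(Nelson, 1973).

**Setup.** We condition on $(y,X_{\mathcal A})$, assume $y\ne0$ since otherwise nothing is selected, and write

$$X_{\mathcal B}=X_{\mathcal A}B+G\Gamma^{1/2},$$

where $G$ is a standard Gaussian matrix. Let $\gamma_j$ and $B_j$ be the $j$th columns of $\Gamma^{1/2}$ and $B$. Let $e_{\mathcal A}(\lambda)$ be the residual of the Lasso on $X_{\mathcal A}$ alone, which is now nonrandom. There are two settings.

*Setting I (Condition 1).* Here $B=0$. We put $Q=q$, and the constants $c,C$ are absolute.

*Setting II (Conditions 2–3).* Here $B=\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal{AB}}$, and $\Gamma$ is the Schur complement of $\Sigma_{\mathcal{AA}}$. Thus $\|B\|_{\rm op}\le\kappa^2$, the eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$, $\Gamma_{jj}\le1$, and $\sum_j(1-\Gamma_{jj})\le\kappa s$.

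We put $Q=Mq$, with an integer $M=M(\kappa)$ chosen in Lemma 3. The constants $c,C$ depend on $\kappa$ but not on $M$. By (F2), at a cost of $p^{-4}$ in probability, we may assume that the singular values of $X_{\mathcal A}$ lie in $[c\sqrt m,C\sqrt m]$.

In both settings, put $\epsilon=C_0\sqrt{Q\log p/m}$ for a large absolute constant $C_0$. We may assume that $\epsilon$ is small. Let $\mathcal G$ be the set of $G$ such that

$$|(Gv)'G\tilde v-mv'\tilde v|\le\epsilon m\|v\|\|\tilde v\|,\qquad|(Gv)'h|\le\epsilon\sqrt m\|v\|\|h\|\tag{4}$$

whenever $v,\tilde v$ lie in the span of some $4Q$ or fewer of the $\gamma_j$, and $h$ lies in the span of $y$ and at most $2Q$ columns of $X_{\mathcal A}$. There are at most $(p+1)^{6Q}$ pairs of such spans. Hence (F2) and a union bound give $P(\mathcal G)\ge1-p^{-5Q}$. Also $\mathcal G=-\mathcal G$.

A *fit* consists of $t\in\{-1,1\}$, $G\in\mathcal G$, $\lambda>0$ and a Lasso solution $b$ for the design $(X_{\mathcal A},\ tX_{\mathcal A}B+G\Gamma^{1/2})$, such that $b_{\mathcal A}$ and $b_{\mathcal B}$ each have at most $Q$ nonzero entries. The actual data have $t=1$. For a fit, put

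$$\psi=b_{\mathcal A}+tBb_{\mathcal B},\qquad v=\Gamma^{1/2}b_{\mathcal B},\qquad e=y-X_{\mathcal A}\psi-Gv,\qquad g=G'e.$$

Replacing $(t,G,b_{\mathcal B})$ by $(-t,-G,-b_{\mathcal B})$ gives another fit with the same residual.

Call $\rho$ a *scale* for $\lambda$ if $\rho\ge\|e_{\mathcal A}(\lambda)\|$ and, when $B\ne0$, also $\rho\ge\lambda/(10\sqrt{\log p})$.

**Lemma 1** *For every fit and every scale $\rho$ for its penalty,*

$$\|e-e_{\mathcal A}(\lambda)\|\le C\sqrt m\|v\|,\qquad\sqrt m\|v\|\le C\epsilon\rho.$$

*The first inequality also holds if $b$ only solves the Lasso restricted to $\mathcal A\cup J$, where $|J|\le Q$.*

**Proof.** The vectors $e$ and $e_{\mathcal A}(\lambda)$ are the projections of $y-X_{\mathcal B}b_{\mathcal B}$ and $y$ on the same convex set. Their distance is therefore at most $\|X_{\mathcal B}b_{\mathcal B}\|\le C\sqrt m\|v\|$.

Let $h=y-X_{\mathcal A}\psi=e+Gv$. By (F3),

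$$(Gv)'e=\lambda\|b_{\mathcal B}\|_1-t(Bb_{\mathcal B})'X_{\mathcal A}'e\ge-\lambda\|Bb_{\mathcal B}\|_1\ge-C\epsilon\rho\sqrt m\|v\|.$$

The last step is trivial if $B=0$. Otherwise it uses $\lambda\sqrt s\le C\epsilon\rho\sqrt m$. Now (4) gives

$$(1-\epsilon)m\|v\|^2\le(Gv)'h-(Gv)'e\le C\epsilon\sqrt m\|v\|(\|h\|+\rho).$$

Since $\|h\|\le\rho+C\sqrt m\|v\|$, the second inequality follows. ∎

The next lemma is the key estimate. Its leading constant is $1+O(\epsilon)$, and its first case needs no eigenvalue condition. For two fits, $\Delta$ denotes the first minus the second.

**Lemma 2** *Take two fits and a scale $\rho$ for $\lambda_2$. Let $D=\|\Delta G\|_F$, $d=(\Delta G)'e_2$ and $W=m\Delta v$. Suppose that one of the following holds:*

*(a) $t_1=t_2$, $\lambda_1=\lambda_2$, and $R=0$;*

*(b) Setting II holds with $B=0$, and $R=\sqrt Q|\Delta\lambda|$;*

*(c) Setting II holds with $\lambda_1=\lambda_2=\lambda$, and $R=\lambda\sqrt s$.*

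*Then, for every $\gamma$ with $\|\gamma\|\le1$ in the span of at most $2Q$ of the $\gamma_j$,*

$$\|W\|+\sqrt m\|\Delta e\|\le C(\rho D+R),\tag{5}$$

$$|\gamma'\Delta g-\gamma'(d-W)|\le C\epsilon(\rho D+R),\tag{6}$$

$$|\gamma'\Delta g|\le(1+C\epsilon)\rho D+CR.\tag{7}$$

**Proof.** Put $f=\sqrt m(X_{\mathcal A}\Delta\psi+G_1\Delta v)$. Then

$$\sqrt m\,\Delta e=-f-\sqrt m(\Delta G)v_2,\qquad\Delta g=G_1'\Delta e+d.\tag{8}$$

Lemma 1 gives $\sqrt m\|(\Delta G)v_2\|\le C\epsilon\rho D$ and $\|d\|\le(1+C\epsilon)\rho D$. By (4),

$$\|f\|^2\ge(1-2\epsilon)\big(m\|X_{\mathcal A}\Delta\psi\|^2+\|W\|^2\big).\tag{9}$$

Let $I=(\Delta\psi)'X_{\mathcal A}'\Delta e+(\Delta v)'\Delta g$. We claim that $mI\ge-CR\|f\|$. Let $z_1,z_2$ be the subgradients in (F3). In cases (a) and (b), monotonicity of subgradients gives

$$I=(\Delta b)'(\lambda_1z_1-\lambda_2z_2)\ge-|\Delta\lambda|\,\|\Delta b\|_1.$$

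This proves the claim in case (a). In case (b), (9) gives $\|\Delta b\|_1\le C\sqrt Q\|f\|/m$, which also proves it. In case (c),

$$I/\lambda=(\Delta\psi)'\Delta z_{\mathcal A}+(\Delta b_{\mathcal B})'\Delta z_{\mathcal B}-(B\Delta b_{\mathcal B})'(t_1z_{1,\mathcal A}-t_2z_{2,\mathcal A}).$$

The middle term is nonnegative. By (9), the other two are at most $C\sqrt s\|f\|/m$ in absolute value. The claim follows.

On the other hand, (8) gives $mI\le-\|f\|^2+C\epsilon\rho D\|f\|+d'W$. Therefore

$$\|f\|^2\le d'W+C(\epsilon\rho D+R)\|f\|.\tag{10}$$

Together with (9), this yields $\|f\|\le C(\rho D+R)$, and hence (5). Substituting the first identity of (8) into the second and applying (4) gives (6).

Finally, (9) and (10) give

$$\|W\|^2-d'W\le C\epsilon\rho^2D^2+CR(\rho D+R).$$

Thus

$$\|d-W\|^2\le\|d\|^2+2(\|W\|^2-d'W)\le\{(1+C\epsilon)\rho D+CR\}^2.$$

Combining this with (6) proves (7). ∎

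**Proof of Theorem 1.** Take $\rho=\|e_{\mathcal A}(\lambda)\|$. We may assume that the event in the theorem meets $\mathcal G$. Lemma 1 then gives $\rho>0$ and $\lambda/\rho\ge(1-C\epsilon)u$.

Let $\mathcal C$ be the set of $G$ that have a fit at $\lambda$ with $\gamma_j'g=\lambda$. Each matrix in $-\mathcal C$ has a fit with $\gamma_j'g=-\lambda$. By (7), the two sets are at distance at least $2\lambda/\{(1+C\epsilon)\rho\}$. Hence (F1) gives $P(\mathcal C)\le\bar\Phi((1-C\epsilon)u)$.

The event in the theorem is contained in $\mathcal C\cup(-\mathcal C)\cup\mathcal G^c$, which proves the first claim. The second follows because the subsets are independent. ∎

**Notation for Theorems 2 and 3.** We work in Setting II. Fix $\eta\in(0,1)$. The constants $c,C$ do not depend on $\eta$, although the $o(1)$ terms may. Define $u_0$ and $\delta$ by

$$2p\bar\Phi(u_0)=e^{4\eta}q,\qquad\delta=\eta/u_0.$$

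Then $u_0\to\infty$, $u_0^2\le2\log p$ and $\epsilon\log p\to0$. For fixed $x$,

$$\bar\Phi(u_0+x/u_0)=(e^{-x}+o(1))\bar\Phi(u_0).$$

For the Lasso on $X_{\mathcal A}$ at two penalties, (F3) gives $\|\Delta e\|^2\le|\Delta\lambda|\|\Delta b\|_1$. It follows that

$$\|e_{\mathcal A}(\lambda)-e_{\mathcal A}(\tilde\lambda)\|\le C\sqrt{s/m}\,|\lambda-\tilde\lambda|.\tag{11}$$

Let $\lambda_0$ be the smallest $\lambda\ge p^{-10}\|y\|$ with $\|e_{\mathcal A}(\lambda)\|\le\lambda/u_0$. Note that $\lambda_0\le u_0\|y\|$. By (11), $\lambda/u_0$ is a scale for every $\lambda\ge\lambda_0$. Put

$$e^\circ=e_{\mathcal A}(\lambda_0),\qquad\rho_0=\lambda_0/u_0,\qquad\xi=\Gamma^{1/2}G'e^\circ/\rho_0.$$

The vector $\xi$ is centered Gaussian with covariance $(\|e^\circ\|/\rho_0)^2\Gamma\preceq\Gamma$. Equality holds if $\lambda_0>p^{-10}\|y\|$. Write $\operatorname{soft}(\xi,u)$ for coordinatewise soft thresholding at level $u$.

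Lemma 3 is a sparsity bound of the kind in Zhang and Huang (2008), sharpened to apply at the level $u_0$.

**Lemma 3** *For a suitable $M$, there is a symmetric set $\mathcal E_0\subset\mathcal G$ with $P(\mathcal E_0)\ge1-Cp^{-4}$ on which, for all $\lambda\ge\lambda_0$ and $t=\pm1$, the Lasso solution is unique and is a fit.*

**Proof.** Let $N_0=\|\operatorname{soft}(\xi,u_0-2/u_0)\|$. Since $E(|Z|-x)_+^2\le4\bar\Phi(x)/x^2$, we have $EN_0^2\le Cq/u_0^2$. Also $\log p=o(q/u_0^2)$. So (F1) gives $N_0\le C\sqrt q/u_0$ with probability at least $1-p^{-4}$.

Let $\mathcal E_0$ be the part of $\mathcal G$ where this holds and where solutions are unique for both values of $t$. On $\mathcal E_0$, at most $Cq$ coordinates satisfy $|\xi_j|\ge u_0-1/u_0$.

Fix $\lambda\ge\lambda_0$ and put $\ell=\lambda/\rho_0\ge u_0$. Let $b$ minimize the Lasso objective among vectors with at most $Q$ nonzero entries in $\mathcal B$. Let $J$ be the support of $b_{\mathcal B}$, and put $\beta=mb_{\mathcal B}/\rho_0$. Define $r$ by

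$$X_{\mathcal B}'e/\rho_0=\xi-\Gamma\beta+r.$$

With $h=y-X_{\mathcal A}\psi$, this means

$$\rho_0r=tB'X_{\mathcal A}'e+\Gamma^{1/2}G'(h-e^\circ)-\Gamma^{1/2}(G'G-mI)v.$$

Lemma 1 and (11) give $\|h-e^\circ\|\le C\sqrt m\|v\|+C\lambda\sqrt{s/m}$. Hence, by (4), every $J'\subset\mathcal B$ with $|J'|\le2Q$ satisfies

$$\|r_{J'}\|\le C\epsilon\|\beta\|+C\ell\sqrt s\,\{\epsilon+\mathbf 1(B\ne0)\}\le C\epsilon\|\beta\|+o(\sqrt q)\,\ell/u_0^2.\tag{12}$$

When $B\ne0$, the last step uses $s(\log p)^2=o(q)$. We assume this part of Condition 4 whenever $B\neq0$, here and in Lemma 4.

The optimality conditions on $J$ give $\beta'(\xi-\Gamma\beta+r)=\ell\|\beta\|_1$. Thus $\|\beta\|\le\kappa(N_0+\|r_J\|)$, and (12) yields

$$\|\beta\|+\|r_J\|\le C\sqrt q\,\ell/u_0^2.\tag{13}$$

If $j\in J$ and $|\xi_j|<u_0-1/u_0$, then

$$|(\Gamma\beta-r)_j|\ge\ell-u_0+1/u_0\ge\ell/u_0^2.$$

By (13), there are at most $Cq$ such indices. Hence $|J|\le Cq<Q$ for large $M$.

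It follows that $b$ also minimizes the objective on $\mathcal A\cup J\cup\{j\}$ for every $j$. So it satisfies all the conditions in (F3) and is the Lasso solution. ∎

**Lemma 4** *With probability at least $1-Cp^{-4}$, we have $\lambda_q\ge\lambda_0$.*

**Proof.** We may assume $\lambda_0>p^{-10}\|y\|$, so that $\xi\sim N(0,\Gamma)$. It suffices to show that $|S(\lambda_0)|>q$. Put

$$\Psi_x(\theta)=\xi'\theta-\tfrac12\theta'\Gamma\theta-x\|\theta\|_1.$$

Let $\beta^*(x)$ be its maximizer and $\Omega(x)$ its maximum. Write $\beta^*=\beta^*(u_0)$. Let $\Gamma_d$ be the diagonal part of $\Gamma$, and put $\beta^\circ=\Gamma_d^{-1}\operatorname{soft}(\xi,u_0)$. We first show that $\beta^\circ$ nearly maximizes $\Psi_{u_0}$. The gap is

$$\Omega(u_0)-\Psi_{u_0}(\beta^\circ)=\tfrac12\|\Gamma^{1/2}\beta^*\|^2+\tfrac12\|\Gamma^{1/2}\beta^\circ\|^2-\|\Gamma_d^{1/2}\beta^\circ\|^2.\tag{14}$$

We have $d\Omega/dx=-\|\beta^*(x)\|_1$ and $\xi'\beta^*(x)=2\Omega(x)+x\|\beta^*(x)\|_1$. Therefore

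$$\frac{d}{dx}\frac{\Omega(x)}{x^2}=-\frac{\xi'\beta^*(x)}{x^3}.$$

The vector $\beta^*(x)$ is a Lasso estimator with design $\Gamma^{1/2}$ and a standard Gaussian response. Since $\Omega(x)=0$ for large $x$, (F3) and (3) give

$$E\Omega(u_0)=u_0^2\int_{u_0}^\infty\frac{E|\operatorname{supp}\beta^*(x)|}{x^3}\,dx\le u_0^2\int_{u_0}^\infty\frac{\sum_j2\bar\Phi(x/\sqrt{\Gamma_{jj}})}{x^3}\,dx.$$

Equality holds for diagonal $\Gamma$, so the right side equals $\frac12E\|\Gamma_d^{1/2}\beta^\circ\|^2$. The expectation of (14) is thus at most $\frac12\sum_{j\ne l}\Gamma_{jl}E(\beta_j^\circ\beta_l^\circ)$.

Correlations between distinct coordinates of $\xi$ are at most $\varrho=1-1/\kappa$ in absolute value. Each $\beta_j^\circ$ is an odd function of a standard normal variable $Z$, bounded in absolute value by $\kappa(|Z|-u_0)_+$. The Hermite expansion, the Cauchy–Schwarz inequality and (F4) give

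$$|E(\beta_j^\circ\beta_l^\circ)|\le C|\Gamma_{jl}|\,\bar\Phi(u_0)^{2/(1+\varrho)}.$$

Since $\sum_{j,l}\Gamma_{jl}^2\le\kappa^2p$, the expectation of (14) is at most $Cq\bar\Phi(u_0)^c=o(q/u_0^2)$.

Each of the three norms in (14) is a $C$-Lipschitz function of a standard Gaussian vector, with second moment at most $Cq/u_0^2$. By (F1), the gap is therefore $o(q/u_0^2)$ with probability at least $1-3p^{-4}$.

On $\mathcal E_0$, take $\beta$ and $r$ from Lemma 3 at $\lambda=\lambda_0$. By (F3), $\beta$ maximizes the strongly concave function $\Psi_{u_0}(\theta)+r'\theta$. So

$$\frac1{2\kappa}\|\beta-\beta^\circ\|^2\le\Omega(u_0)-\Psi_{u_0}(\beta^\circ)+r'(\beta-\beta^\circ).$$

The vector $\beta-\beta^\circ$ has at most $2Q$ nonzero entries. Thus (12) and (13) give

$$\|\beta-\beta^\circ\|^2=o(q/u_0^2).\tag{15}$$

It remains to count the large coordinates of $\beta^\circ$. Let

$$N_1^2=\sum_j\min\{(|\xi_j|-u_0-\delta)_+,\ \delta\}^2.$$

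Since $\sum_j(1-\Gamma_{jj})\le\kappa s=o(p/u_0^2)$, all but $o(p)$ of the variances are $1-o(u_0^{-2})$. Hence $EN_1^2\ge(e^{2\eta}-o(1))\delta^2q$.

By (F1), with probability at least $1-p^{-4}$, at least $e^\eta q$ coordinates have $|\xi_j|\ge u_0+\delta$. Each of these has $|\beta_j^\circ|\ge\delta$. By (15), only $o(q)$ of them can have $\beta_j=0$. So $|S(\lambda_0)|>q$. ∎

**Proof of Theorem 2.** Here $B=0$. By (4) and Lemma 1 with $\rho=\|y\|$, every fit has

$$|x_j'e|\le C\epsilon\sqrt m\|y\|<p\|y\|,\qquad j\in\mathcal B.$$

So on $\mathcal E_0$ no noise variable is active for $\lambda\ge p\|y\|$. Choose points

$$p\|y\|=\lambda^{(0)}>\lambda^{(1)}>\dots>\lambda^{(N)}=\lambda_0,$$

with consecutive ratios at most $1+p^{-3}$ and $N\le p^4$.

*Step 1: a variable weakly correlated with the active set keeps its marginal score.* Let $\alpha=c\delta/\sqrt{\log p}$ with $c$ small. Note that $\epsilon=o(\alpha)$. Fix $j\in\mathcal B$ and $i<N$, and put $\rho=\lambda^{(i)}/u_0$. Let $\mathcal C$ be the set of $G$ that have a fit at some $\lambda\in[\lambda^{(i+1)},\lambda^{(i)}]$ with

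$$\sum_{l\in S(\lambda)\cap\mathcal B}\Gamma_{jl}^2\le\alpha^2\tag{16}$$

and $x_j'(e-e^\circ)\ge\delta\rho$. The corresponding fits on $-\mathcal C$ satisfy (16) and $x_j'(e-e^\circ)\le-\delta\rho$.

Take one fit of each kind. By (6), the difference of their values of $x_j'(e-e^\circ)$ is

$$\gamma_j'(\Delta G)'(e_2-e^\circ)-\gamma_j'W+O(\epsilon(\rho D+R)),$$

where $R\le\rho$. Lemma 1 and (11) give $\|e_2-e^\circ\|\le C\epsilon\rho$. By (16),

$$|\gamma_j'W|=m|(\Gamma\Delta b_{\mathcal B})_j|\le C\alpha\|W\|.$$

So (5) yields $2\delta\le C\alpha(D+1)$. For small $c$, this forces $D\ge10\sqrt{\log p}$. By (F1), $P(\mathcal C)\le p^{-12}$.

Remove $\mathcal C$ and $-\mathcal C$ from $\mathcal E_0$, for all $i$ and $j$. The remaining set $\mathcal E$ has probability at least $1-Cp^{-4}$. On $\mathcal E$, for all $j\in\mathcal B$ and $\lambda\in[\lambda_0,\lambda^{(0)}]$, condition (16) implies

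$$|x_j'(e(\lambda)-e^\circ)|\le2\delta\lambda/u_0.\tag{17}$$

*Step 2: induction along the path.* Let $U^{(i)}$ be the set of noise variables active at some $\lambda\ge\lambda^{(i)}$. We show that, for every $i$,

$$\max_jP(\mathcal E,\ j\in U^{(i)})\le\bar\pi:=2\bar\Phi(u_0-6\delta)=(e^{10\eta}+o(1))\,q/p.\tag{18}$$

For $i=0$ the left side is zero. Suppose (18) holds for $i$, and fix $j$. Let

$$\mathcal C'=\mathcal E\cap\{x_j'e^\circ\le0\}\cap\Big\{\sum_{l\in U^{(i)}}\Gamma_{jl}^2\le\alpha^2\Big\}.$$

Markov's inequality gives

$$P(\mathcal C')\ge\tfrac12-Cp^{-4}-\kappa^2\bar\pi/\alpha^2\ge\tfrac12-\delta,$$

because $(q/p)u_0^3\log p\to0$. By (17), on $\mathcal C'$ we have $x_j'e(\lambda)\le2\delta\lambda/u_0$ for all $\lambda\in[\lambda^{(i)},\lambda^{(0)}]$.

Now suppose that $G_1\in\mathcal E$ has $x_j'e(\lambda_1)=\lambda_1$ for some $\lambda_1\in[\lambda^{(i+1)},\lambda^{(0)}]$. Compare it with any $G_2\in\mathcal C'$ at $\lambda_2=\max(\lambda_1,\lambda^{(i)})$. Inequality (7), with $\rho=\lambda_2/u_0$, gives

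$$u_0(1-p^{-3})-2\delta\le(1+C\epsilon)D+C\sqrt Q\,u_0p^{-3}.$$

Since $\epsilon u_0=o(\delta)$, we get $D\ge u_0-3\delta$ for large $p$.

By (F1) and $\Phi^{-1}(1/2-\delta)\ge-3\delta$, the set of such $G_1$ has probability at most $\bar\Phi(u_0-6\delta)$. The negative sign is treated in the same way. This proves (18) for $i+1$.

*Step 3: conclusion.* Lemma 4 and (18) give $P(j\in U_q)\le(e^{10\eta}+o(1))q/p$, uniformly in $j$. Since $\eta$ is arbitrary, the first claim follows. Part (i) holds because the sets $U_q$ of different subsets are independent.

For (ii) we use the argument of Meinshausen and Bühlmann (2010). A variable counted by $V_\tau$ lies in both sets $U_q$ for at least a fraction $2\tau-1$ of the pairs of disjoint subsamples. Hence

$$(2\tau-1)E(V_\tau)\le\sum_{j\in\mathcal B}P(j\in U_q)^2\le(1+o(1))\,q^2/p.\qquad∎$$

**Proof of Theorem 3.** Fix $\lambda\in\Lambda$ with $\lambda\ge\lambda_0$, and put

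$$u=u(\lambda)=\min\{\lambda/\|e_{\mathcal A}(\lambda)\|,\ 10\sqrt{\log p}\}\ge u_0.$$

Then $\lambda/u$ is a scale. For $G\in\mathcal E_0$ and $t=1$, let

$$z_j(G)=x_j'e/\lambda=(B_j'X_{\mathcal A}'e+\gamma_j'g)/\lambda.$$

By (5) and (7), $z_j$ is Lipschitz on $\mathcal E_0$ with constant $(1+C\epsilon+C\|B_j\|)/u$.

The function $z_j$ is no longer odd, but its even part is small for most $j$. Consider the fits with $(t,G)$ equal to $(1,G)$ and $(-1,G)$. The second has the same residual as $(1,-G)$. Therefore

$$z_j(G)+z_j(-G)=\{B_j'X_{\mathcal A}'(e_1+e_2)+\gamma_j'\Delta g\}/\lambda.$$

Apply Lemma 2(c) with $D=0$, and use $\|X_{\mathcal A}'e_i\|\le\lambda\sqrt s$. The sum of the squares of these quantities over any $Q$ indices is at most $Cs$.

Put $\theta_0=\eta/u_0^2$ and

$$P_j(\theta)=P\big(\mathcal E_0,\ |z_j(G)+z_j(-G)|>2\theta\big).$$

For $\theta\ge\theta_0$, Condition 4 gives $Cs/\theta^2<Q$. Hence at most $Cs/\theta^2$ of the quantities exceed $2\theta$ in absolute value, and

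$$\sum_jP_j(\theta)\le Cs/\theta^2.\tag{19}$$

By symmetry, each of $\mathcal E_0\cap\{z_j\le\theta\}$ and $\mathcal E_0\cap\{z_j\ge-\theta\}$ has probability at least $\{P(\mathcal E_0)-P_j(\theta)\}/2$. Selection requires $|z_j|=1$. So (F1) gives

$$P(\mathcal E_0,\ j\in S(\lambda))\le2\bar\Phi\left(\frac{(1-\theta)u}{1+C\epsilon+C\|B_j\|}+\Phi^{-1}\Big(\frac{P(\mathcal E_0)-P_j(\theta)}2\Big)\right).\tag{20}$$

Let $T_\lambda$ be the set of $j$ with $P_j(\theta_0)>\delta$ or $\|B_j\|>\theta_0$. By (19) and $\|B\|_F^2\le Cs$, we have $|T_\lambda|\le C\eta^{-3}su_0^5$. For $j\notin T_\lambda$, (20) gives

$$P(\mathcal E_0,\ j\in S(\lambda))\le2\bar\Phi\big((1-C\theta_0)u(\lambda)\big).\tag{21}$$

Next take $\theta=1/4$. By (19), all but $Cs$ indices have $P_j(1/4)\le1/2$. For these, the right side of (20) is at most $2\bar\Phi(cu_0-C)$. Thus, for large $p$,

$$E\big[\mathbf 1_{\mathcal E_0}|S(\lambda)\cap T_\lambda|\big]\le Cs+C\eta^{-3}su_0^5\,\bar\Phi(cu_0-C)\le2Cs.$$

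On $\mathcal E_0$, let $U''$ be the part of $U_{q,\Lambda}$ that lies in $S(\lambda)\cap T_\lambda$ for some grid point $\lambda\ge\lambda_0$. Off $\mathcal E_0$, or if the singular value bound on $X_{\mathcal A}$ fails, let $U''$ be empty. Then $E|U''|\le CLs$.

Let $U'$ be the rest of $U_{q,\Lambda}\cap\mathcal B$. By Lemma 4, $P(j\in U')$ is at most $Cp^{-4}$ plus the sum of the right sides of (21) over the grid points $\lambda\ge\lambda_0$.

Number these points $i=0,1,\dots$ in increasing order. The first contributes at most $(e^{C\eta}+o(1))q/p$. By (11), the $i$th has

$$u(\lambda)\ge\min\{(1-o(1))c_1^iu_0,\ 10\sqrt{\log p}\}.$$

So all the others together contribute $o(q/p)+O(Lp^{-40})$. Letting $\eta\to0$ slowly proves the first claim.

A variable with more than $w$ votes lies either in more than $w-w_0$ of the sets $U'$, or in at least $w_0+1$ of the sets $U''$. This gives (i). For two disjoint subsamples, the number of noise variables reported by both is at most $|U_1'\cap U_2'|+|U_1''|+|U_2''|$. The pairing argument in the proof of Theorem 2 then gives (ii). ∎

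**Proof of Theorem 4.** (i) Write $X_{\mathcal B}=\sqrt\omega H+\tilde X$, where $H$ is standard Gaussian and independent of $(\tilde X,y,X_{\mathcal A})$. There are at most $(2p+1)^q$ choices of a support $J$ with $|J|\le q$ and signs $z_J$. For each, at most one vector $e\in y+\operatorname{span}(X_J)$ satisfies $X_J'e=\lambda z_J$.

Condition on everything except the columns of $H$ outside $J$. If $\lambda<u\|e\|$, the events $|x_j'e|\le\lambda$, $j\in\mathcal B\setminus J$, are independent. Each has probability at most $1-2\bar\Phi(u/\sqrt\omega)$. Hence

$$P\{|S(\lambda)|\le q,\ \lambda<u\|e(\lambda)\|\}\le(2p+1)^q\exp\{-2(|\mathcal B|-q)\bar\Phi(u/\sqrt\omega)\}.$$

Take $u^2=2\omega(1-a-\nu)\log p$ for a small fixed $\nu>0$. The right side is then smaller than every power of $p$. Theorem 1 bounds the remaining probability by $p^{-\omega(1-a-\nu)+o(1)}$. Now let $\nu\to0$.

(ii) Let $m=4p$, and let $y$ be a vector of independent random signs, independent of $X$. The first $p_0=\lfloor p^{a+\omega(1-a)}\rfloor$ columns are $x_j=h_j$. The others are

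$$x_j=\sqrt{1-\omega}\,h_0+\sqrt\omega\,h_j.$$

Here $h_0,\dots,h_p$ are independent standard Gaussian vectors. Rescale so that $\|y\|=1$, and take $\lambda=u=\sqrt{2\omega(1-a)\log p}$.

Let $\Sigma$ be the covariance matrix of a row of $X$. Let $H$ be $X$ with the $h_0$ terms deleted, and put $\xi=H'y$. The estimates below hold with probability $1-O(p^{-2})$, by (F1), (F2) and Chernoff's bound.

The quantity $R=\omega^{-1/2}\|\operatorname{soft}(\xi,u)\|+|h_0'y|$ satisfies $R^2\le p^{a+o(1)}$. By (F3),

$$\|Xb\|^2=y'Xb-u\|b\|_1\le R\|\Sigma^{1/2}b\|\le3R\|Xb\|/\sqrt m.$$

So $\|e-y\|\le3R/\sqrt m=o(1)$ and $\|H'e-\xi\|\le CR$. In particular, all but $p^{a+o(1)}$ coordinates of $H'e$ are within 1 of those of $\xi$.

Fix a small $\nu>0$. At least $p^{a+c\nu}$ variables in the second group have $\xi_j\ge(1-\nu)u$, and at least that many have $\xi_j\le-(1-\nu)u$. Since $|x_j'e|\le u$ for all $j$, it follows that $\sqrt{1-\omega}\,|h_0'e|\le\nu u+1$.

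Therefore all but $p^{a+o(1)}$ of the selected variables have $|\xi_j|\ge(1-\nu)u-2$. There are at most $p^{a+C\nu}$ such variables. Letting $\nu\to0$ slowly gives an integer $q=p^{a+o(1)}$ with $P(|S(\lambda)|>q)=O(p^{-2})$. Hence $E|S(\lambda)|\le q+1$ for large $p$.

Finally, let $j\le p_0$, and let $e^{(-j)}$ be the Lasso residual computed without column $j$. It is independent of $x_j$. By the argument above, its norm is $1-o(1)$ with probability tending to one. By (F3), $j$ is selected whenever $|x_j'e^{(-j)}|>u$. So

$$P(j\in S(\lambda))\ge p^{-\omega(1-a)-o(1)}.$$

Subtracting $P(|S(\lambda)|>q)$ and using (i) gives the stated selection probability. For two independent subsets,

$$E(V)\ge p_0\,p^{-2\omega(1-a)-o(1)}=p^{\,a-\omega(1-a)-o(1)},$$

whereas the right side of (1) is at most $(q+1)^2/p$. ∎
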